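# A short proof of the asymptotic optimality of leave-subject-out cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For penalized spline regression with longitudinal data, Xu and Huang (2012) proved that the leave-subject-out cross-validation (CV) score is asymptotically equivalent to the squared error loss, apart from a term free of the tuning parameters. We give a short, self-contained proof of their theorem in full generality, allowing unbounded cluster sizes and a misspecified working correlation. The deletion identity bounds the distance between the full fit and the leave-subject-out fit in terms of itself. This inequality and an elementary variance bound are all that is needed. The argument works under weaker conditions, gives a finite-sample bound, and also covers the approximate score used for computation.

## 1. Introduction

Nonparametric and semiparametric fits to longitudinal or clustered data depend on tuning parameters. A standard way to choose them is the leave-subject-out cross-validation (LsoCV) of Rice and Silverman (1991). Xu and Huang (2012, Theorem 2.2) justified this practice for penalized splines by showing that the LsoCV score tracks the unweighted squared error loss. The purpose of this paper is to prove their theorem more simply.

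The data come from $n$ independent subjects. Subject $i$ has a response vector $y_i\in\mathbb R^{n_i}$ with mean $\mu_i$ and positive definite covariance matrix $\Sigma_i$. All probabilities are conditional on the covariates. A basis expansion of the mean function gives design matrices $X_i$, and $\hat\beta$ minimizes
$$
\operatorname{pl}(\beta)=\sum_{i=1}^n (y_i-X_i\beta)^TW_i^{-1}(y_i-X_i\beta)+\sum_{k=1}^m\lambda_k\beta^TS_k\beta. \tag{1}
$$
Here the $S_k$ are positive semi-definite penalty matrices and $\lambda=(\lambda_1,\dots,\lambda_m)$ has nonnegative entries. The $W_i$ are positive definite working matrices, usually correlation matrices as in Liang and Zeger (1986). They need not match the $\Sigma_i$, and $\mu_i$ need not have the form $X_i\beta$. All these objects may change with $n$.

For independent observations, Li (1987) and Andrews (1991) established the optimality of delete-one CV. They viewed it as Mallows' criterion for a smoother with zero diagonal, which they then compared with the original smoother. Hansen and Racine (2012) carried this approach to model averaging, and Gao, Zhang, Wang and Zou (2016) treated model averaging by LsoCV. Those results concern minimizers over a family of candidates and rest on different assumptions. For dependent data with a correctly specified correlation structure, Gu and Ma (2005) and Han and Gu (2008) justified versions of generalized CV.

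The only earlier proof we know under the conditions of Xu and Huang is their own. It passes from the loss to an unbiased risk estimate, then to an approximate score $\operatorname{LsoCV}^*$, and finally to LsoCV by a matrix power series. The mean and variance of each remainder are bounded separately, with auxiliary dominating matrices to handle the asymmetry of the hat matrix. Six lemmas are used, three of which are proved in a supplement.

We compare LsoCV with the loss directly. A choice of units first turns the relevant matrices into contractions. The deletion identity is then used without being solved. It shows that the root mean square distance between the two fits is at most a negligible term plus a small multiple of itself. What remains is one cross term, whose mean is exactly zero. No power series, intermediate score, dominating matrices or bias calculation is needed.

The ingredients are classical. The zero-diagonal viewpoint is that of Li (1987) and Andrews (1991). The expansion (3) below is used for other forms of CV by Yang (2007) and Wager (2020), and Lei (2025) surveys stability arguments for CV. The deletion identity is a block form of the one in Craven and Wahba (1979) and Golub, Heath and Wahba (1979). Our variance bound uses the orthogonal decomposition of Hoeffding (1948) and plays the role of Lemma A.4 of Xu and Huang. The contribution here is the short route through them, in particular the normalization (11) and the inequality (14). No result of these papers is assumed.

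Section 2 states the conditions and the main theorem. Section 3 gives the deletion identity and treats $\operatorname{LsoCV}^*$. The Appendix contains all proofs. Theorems are numbered as in Xu and Huang (2012).

## 2. Leave-subject-out cross validation

Write $|v|$ for the Euclidean norm and $\|v\|=(E|v|^2)^{1/2}$ for the root mean square norm of a random vector or scalar. Let $\hat\beta^{[-i]}$ minimize (1) with the term of subject $i$ removed. The score is
$$
\operatorname{LsoCV}=\frac1n\sum_{i=1}^n\bigl|y_i-X_i\hat\beta^{[-i]}\bigr|^2. \tag{2}
$$
Its dependence on the working matrices and on $\lambda$ is suppressed, as is that of the other criteria below. Define the noise and the two estimation errors by
$$
\varepsilon_i=y_i-\mu_i,\qquad \delta_i=X_i\hat\beta-\mu_i,\qquad d_i=X_i\hat\beta^{[-i]}-\mu_i,
$$
and put $e_i=\Sigma_i^{-1/2}\varepsilon_i$. Stacking over subjects gives $Y,X,\mu,\varepsilon,\delta,d,e$. The matrices $W$ and $\Sigma$ are block diagonal with blocks $W_i$ and $\Sigma_i$. The block of a matrix $M$ belonging to subjects $i$ and $j$ is $M_{ij}$.

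### 2.1. Heuristic justification

Expanding the square in (2) gives
$$
n\operatorname{LsoCV}=|\varepsilon-d|^2=|\varepsilon|^2+|d|^2-2\varepsilon^Td. \tag{3}
$$
The first term does not involve the tuning parameters. The second should be close to $|\delta|^2$ if no subject has much influence on the fit. The third has mean zero, because $d_i$ does not depend on $\varepsilon_i$. The proof makes the last two observations quantitative.

### 2.2. Loss function

Assume that $J=X^TW^{-1}X+\sum_k\lambda_kS_k$ is invertible, so that $\hat\beta$ is unique. The fitted values are $X\hat\beta=AY$, where
$$
A=XJ^{-1}X^TW^{-1}.
$$
The loss and the risk are
$$
L=\frac1n|\delta|^2,\qquad R=E(L)=\frac1n|(I-A)\mu|^2+\frac1n\operatorname{tr}(A^TA\Sigma). \tag{4}
$$

### 2.3. Regularity conditions

Let $\tilde A=W^{-1/2}AW^{1/2}$ and
$$
\xi=\lambda_{\max}(\Sigma W^{-1})\lambda_{\max}(W),\qquad 
\kappa=\lambda_{\max}(W)\lambda_{\max}(W^{-1}),\qquad 
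h=\max_i\operatorname{tr}(A_{ii}).
$$
The conditions of Xu and Huang are the following, with limits taken as $n\to\infty$.

*Condition 1.* There is a constant $K$ such that $E(u^Te_i)^4\le K$ for all $i$ and all unit vectors $u\in\mathbb R^{n_i}$.

*Condition 2.* (i) $h=O(\operatorname{tr}(A)/n)=o(1)$; (ii) $\max_i\operatorname{tr}\{(\tilde A^2)_{ii}\}=o(1)$.

*Condition 3.* $\xi/n=o(R)$.

*Condition 4.* $\xi\{\operatorname{tr}(A)/n\}^2=o\{\operatorname{tr}(A^TA\Sigma)/n\}$.

*Condition 5.* $\kappa\{\operatorname{tr}(A)/n\}^2=o(1)$.

We take $R>0$, as Condition 3 requires, and use Conditions 2–5 only through two numbers:
$$
\eta=\max\Bigl\{\frac{\xi}{nR},\ \frac{\xi h^2}{R}\Bigr\}^{1/2},\qquad \theta=\kappa^{1/2}h. \tag{5}
$$
Since $R\ge\operatorname{tr}(A^TA\Sigma)/n$, Conditions 2(i), 3 and 4 imply $\eta\to0$. Conditions 2(i) and 5 imply $\theta\to0$.

### 2.4. Optimality of leave-subject-out CV

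If $\Sigma$ were known, one could use the Mallows-type criterion
$$
U=\frac1n|Y-AY|^2+\frac2n\operatorname{tr}(A\Sigma).
$$
Since $Y-AY=\varepsilon-\delta$ and $\operatorname{tr}(A\Sigma)=E(\varepsilon^T\delta)$,
$$
U-L-\frac1n|\varepsilon|^2=-\frac2n\bigl\{\varepsilon^T\delta-E(\varepsilon^T\delta)\bigr\}. \tag{6}
$$
In all the results below, $\lambda$ is nonrandom and $W$ is predetermined, that is, fixed given the covariates.

**Theorem 2.1.** *Suppose that Condition 1 holds and $\eta\to0$, as is the case under Conditions 1–4. Then*
$$
L-R=o_p(R)\qquad\text{and}\qquad U-L-\frac1n|\varepsilon|^2=o_p(L).
$$

The main theorem says that LsoCV does the same job without knowledge of $\Sigma$.

**Theorem 2.2.** *Suppose that Condition 1 holds and $\eta+\theta\to0$, as is the case under Conditions 1–5. Then*
$$
\operatorname{LsoCV}-U=o_p(L)\qquad\text{and}\qquad \operatorname{LsoCV}-L-\frac1n|\varepsilon|^2=o_p(L).
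$$
*Moreover, for any $n$ at which $\eta+\theta\le1/2$, and without Condition 1,*
$$
E\Bigl|\operatorname{LsoCV}-L-\frac1n|\varepsilon|^2\Bigr|\le12(\eta+\theta)R. \tag{7}
$$

*Remark 1.* The hypothesis $\eta+\theta\to0$ does not require the largest leverage $h$ to be comparable to the average leverage. Condition 2(ii) is never used. Fourth moments enter only through Theorem 2.1.

*Remark 2.* As in Xu and Huang (2012), the conclusions hold along any sequence $(W,\lambda)$ that meets the hypotheses. This includes regression splines, for which $\lambda=0$. Uniformity in $\lambda$ is not part of their theorem and is not claimed here.

## 3. Efficient computation

### 3.1. Shortcut formula

Let $D=\operatorname{diag}\{A_{11},\dots,A_{nn}\}$, and let $\Delta=\delta-d$ be the difference between the full fit and the leave-subject-out fit.

**Lemma 3.1 (Deletion identity).** *If $h<1$, then each $\hat\beta^{[-i]}$ is unique and linear in $(y_j)_{j\ne i}$, and*
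$$
\Delta=D(\varepsilon-d). \tag{8}
$$

In terms of the residual $\hat\varepsilon=Y-AY$, identity (8) reads $(I-D)(\varepsilon-d)=\hat\varepsilon$. Solving it gives the familiar shortcut $n\operatorname{LsoCV}=|(I-D)^{-1}\hat\varepsilon|^2$. Our proofs use only the unsolved form (8).

### 3.2. An approximation of leave-subject-out CV

To avoid inverting the blocks of $I-D$, Xu and Huang proposed the score
$$
\operatorname{LsoCV}^*=\frac1n|\hat\varepsilon|^2+\frac2n\hat\varepsilon^TD\hat\varepsilon. \tag{9}
$$
Their result on this score is a step in their proof of Theorem 2.2. Here it is a by-product.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.2,*
$$
\operatorname{LsoCV}^*-L-\frac1n|\varepsilon|^2=o_p(L).
$$
*Moreover, for any $n$ at which $\eta+\theta\le1/2$, and without Condition 1,*
$$
E|\operatorname{LsoCV}-\operatorname{LsoCV}^*|\le8(\eta+\theta)^2R. \tag{10}
$$

## Appendix: Technical proofs

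We prove Lemma 3.1 and one variance bound, fix the units, and then prove the three theorems in order. A *contraction* is a matrix of operator norm at most one. We write $|M|_F$ for the Frobenius norm, $\preceq$ for the positive semi-definite order, and $\operatorname{sd}$ for standard deviation.

**Proof of Lemma 3.1.** Put $J_i=X_i^TW_i^{-1}X_i$. The matrix $J^{-1/2}J_iJ^{-1/2}$ is positive semi-definite with trace $\operatorname{tr}(A_{ii})<1$, so $J-J_i$ is positive definite. The two estimates are therefore determined by
$$
J\hat\beta=\sum_jX_j^TW_j^{-1}y_j,\qquad (J-J_i)\hat\beta^{[-i]}=\sum_{j\ne i}X_j^TW_j^{-1}y_j .
$$
Subtraction gives $J(\hat\beta-\hat\beta^{[-i]})=X_i^TW_i^{-1}(y_i-X_i\hat\beta^{[-i]})$. Multiplying by $X_iJ^{-1}$ gives $\delta_i-d_i=A_{ii}(\varepsilon_i-d_i)$. ∎

**Lemma A.1.** *Let $w=c+Me$, where the vector $c$ and the square matrix $M$ are nonrandom.*

(a) *We have* $\displaystyle \operatorname{sd}(e^Tw)\le\sqrt2\,\|w\|+\Bigl(\sum_i\|e_i^TM_{ii}e_i\|^2\Bigr)^{1/2}$.

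(b) *If Condition 1 holds and $M_{ii}=PBQ$, where $P,Q$ are contractions and $B$ is positive semi-definite, then $\|e_i^TM_{ii}e_i\|\le\sqrt K\operatorname{tr}(B)$.*

**Proof.** (a) Write
$$
e^Tw=\Bigl\{\sum_ic_i^Te_i+\sum_{i<j}e_i^T(M_{ij}+M_{ji}^T)e_j\Bigr\}+\sum_ie_i^TM_{ii}e_i .
$$
The terms in braces have mean zero. Any two of them are uncorrelated, since some $e_k$ appears linearly in one and not at all in the other. Their sum thus has variance
$$
|c|^2+\sum_{i<j}|M_{ij}+M_{ji}^T|_F^2\le2(|c|^2+|M|_F^2)=2\|w\|^2 .
$$
The terms $e_i^TM_{ii}e_i$ are independent of one another, so the triangle inequality for $\operatorname{sd}$ gives (a).

(b) Write $B=\sum_ks_ku_ku_k^T$ with $s_k\ge0$ and unit vectors $u_k$. Then $e_i^TM_{ii}e_i=\sum_ks_k(e_i^TPu_k)(u_k^TQe_i)$. By the Cauchy–Schwarz inequality and Condition 1, $\|(e_i^TPu_k)(u_k^TQe_i)\|\le\sqrt K$. Since $\sum_k s_k=\operatorname{tr}(B)$, the triangle inequality gives (b). ∎

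**Choice of units.** Let $t>0$. Replacing $(W,\lambda)$ by $(tW,\lambda/t)$ changes neither the estimates nor $A,\xi,\kappa$. Replacing $Y$ by $tY$ leaves $e$ unchanged and multiplies $\xi$, $L$, $R$, $U$, $|\varepsilon|^2$ and both CV scores by $t^2$. Neither operation affects the hypotheses or conclusions of the theorems. We may therefore assume, for each $n$, that $\lambda_{\max}(W)=\xi=1$. Then
$$
\Sigma\preceq W\preceq I, \tag{11}
$$
so the block diagonal matrices $\Sigma^{1/2}$, $W^{1/2}$ and $G=W^{-1/2}\Sigma^{1/2}$ are contractions. Put $\rho=\|\delta\|=(nR)^{1/2}$. Definition (5) now gives
$$
1\le\eta\rho,\qquad \sqrt n\,h\le\eta\rho,\qquad h\,\lambda_{\max}(W^{-1/2})=\theta. \tag{12}
$$
Finally, $\tilde A=W^{-1/2}XJ^{-1}X^TW^{-1/2}$ is symmetric, and $X^TW^{-1}X\preceq J$ gives $\tilde A^2\preceq\tilde A$. Hence $\tilde A$ is a positive semi-definite contraction. Also $\operatorname{tr}(\tilde A_{ii})=\operatorname{tr}(A_{ii})\le h$.

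**Proof of Theorem 2.1.** Write $\delta=b+Fe$. Here $b=E(\delta)$ satisfies $|b|\le\rho$, and $F=A\Sigma^{1/2}=W^{1/2}\tilde AG$ is a contraction. Both
$$
\varepsilon^T\delta=e^T\Sigma^{1/2}\delta\qquad\text{and}\qquad|\delta|^2-|b|^2=e^TF^T(\delta+b)
$$
have the form $e^Tw$ of Lemma A.1, with $\|w\|\le2\rho$. The corresponding diagonal blocks $M_{ii}$ are
$$
(\Sigma_i^{1/2}W_i^{1/2})\,\tilde A_{ii}\,G_{ii}\qquad\text{and}\qquad G_{ii}^T\,(\tilde AW\tilde A)_{ii}\,G_{ii}.
$$
Since $0\preceq\tilde AW\tilde A\preceq\tilde A^2\preceq\tilde A$, both middle factors are positive semi-definite with trace at most $h$. By Lemma A.1 and (12), the standard deviations of $\varepsilon^T\delta$ and $|\delta|^2$ are at most
$$
2\sqrt2\,\rho+\sqrt{Kn}\,h\le(2\sqrt2+\sqrt K\eta)\,\eta\rho^2=o(nR).
$$
Chebyshev's inequality shows that $L-R$ and the quantity in (6) are $o_p(R)$. In particular $L/R\to1$ in probability, so any $o_p(R)$ term is $o_p(L)$. ∎

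**Proof of Theorem 2.2.** Let $\eta+\theta\le1/2$. Then $h\le\theta<1$, so Lemma 3.1 applies. Put $\tilde D=W^{-1/2}DW^{1/2}=\operatorname{diag}\{\tilde A_{11},\dots,\tilde A_{nn}\}$. Each block has Frobenius norm at most its trace, hence at most $h$. Thus $\tilde D$ has operator norm at most $h$, and for every contraction $Q$,
$$
\|\tilde DQe\|=|\tilde DQ|_F\le\sqrt n\,h\le\eta\rho. \tag{13}
$$

Identity (8) says that $W^{-1/2}\Delta=\tilde DGe-\tilde DW^{-1/2}d$. By (11)–(13) and $d=\delta-\Delta$,
$$
\|\Delta\|\le\|W^{-1/2}\Delta\|\le\eta\rho+\theta\|d\|\le(\eta+\theta)\rho+\theta\|\Delta\|. \tag{14}
$$
These norms are finite and $\theta\le1/2$, so the last term can be absorbed:
$$
\|\Delta\|\le\|W^{-1/2}\Delta\|\le2(\eta+\theta)\rho,\qquad\text{and hence}\qquad\|d\|\le2\rho. \tag{15}
$$
By the Cauchy–Schwarz inequality,
$$
E\bigl||d|^2-|\delta|^2\bigr|\le\|\Delta\|\,\|d+\delta\|\le6(\eta+\theta)\rho^2 .
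$$

Since $d_i$ does not involve $e_i$, the cross term $\varepsilon^Td=e^T\Sigma^{1/2}d$ has mean zero, and Lemma A.1(a) applies to it with every $M_{ii}=0$. Therefore
$$
2E|\varepsilon^Td|\le2\sqrt2\,\|d\|\le6\rho\le6\eta\rho^2 .
$$
Inserting the last two bounds into (3) proves (7).

Now assume Condition 1 and $\eta+\theta\to0$. By (7) and Markov's inequality, $\operatorname{LsoCV}-L-|\varepsilon|^2/n$ is $o_p(R)$, and hence $o_p(L)$ by Theorem 2.1. Subtracting the second conclusion of Theorem 2.1 gives $\operatorname{LsoCV}-U=o_p(L)$. ∎

**Proof of Theorem 3.1.** Let $\eta+\theta\le1/2$. We have $\varepsilon-d=\hat\varepsilon+\Delta$, so (8) gives $\Delta-D\hat\varepsilon=D\Delta$. By (3) and (9),
$$
n(\operatorname{LsoCV}-\operatorname{LsoCV}^*)=|\Delta|^2+2\hat\varepsilon^TD\Delta=|\Delta|^2+2(\tilde DW^{1/2}\hat\varepsilon)^T(W^{-1/2}\Delta).
$$
Since $\hat\varepsilon=\Sigma^{1/2}e-\delta$, (13) gives $\|\tilde DW^{1/2}\hat\varepsilon\|\le\eta\rho+h\rho\le(\eta+\theta)\rho$. The Cauchy–Schwarz inequality and (15) now give (10). The asymptotic statement follows from (10), Markov's inequality and Theorems 2.1 and 2.2. ∎

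## References

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* **47** 359–377.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31** 377–403.

Gao, Y., Zhang, X., Wang, S. and Zou, G. (2016). Model averaging based on leave-subject-out cross-validation. *J. Econometrics* **192** 139–151.

Golub, G. H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* **21** 215–223.

Gu, C. and Ma, P. (2005). Optimal smoothing in nonparametric mixed-effect models. *Ann. Statist.* **33** 1357–1379.

Han, C. and Gu, C. (2008). Optimal smoothing with correlated data. *Sankhyā A* **70** 38–72.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* **167** 38–46.

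Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.

Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. *J. Roy. Statist. Soc. Ser. B* **53** 233–243.

Wager, S. (2020). Cross-validation, risk estimation, and model selection: Comment on a paper by Rosset and Tibshirani. *J. Amer. Statist. Assoc.* **115** 157–160. arXiv:1909.11696.

Xu, G. and Huang, J. Z. (2012). Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. *Ann. Statist.* **40** 3003–3030. arXiv:1302.4607.

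Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* **35** 2450–2473.
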